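# Ground states of higher order variational problems under perturbations of the potential

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – We consider the mean energy of a scalar function $w$ on the line. The density is smooth, coercive, of order $n$ and quadratic in the highest derivative, and it is perturbed by a potential $\phi(w)$. Suppose that the density is reversible and has a constant leading coefficient. We prove that, in every order, a generic potential of class $C^r$, $1\le r<3/2$, has only one ergodic ground state up to reflection, and that this gives a turnpike property in the mean. For every finite $r\ge1$ a generic potential has at most one periodic minimizer up to translation and reflection, and exactly one if $n\le3$. If the leading coefficient is allowed to vary, the picture changes. For each $n\ge3$ we construct a density for which uniqueness fails on a $C^0$ ball of potentials. For each $n\ge6$ we construct one which has no periodic minimizer for any potential in a $C^2$ ball.

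*Key words:* Ground states, turnpike properties, generic potentials, higher order materials.

## 1. INTRODUCTION

Let $n\ge2$. For a bounded interval $D$ and $w\in H^n(D)$ put

$$I^\phi(D;w)=\int_D\big[f(w,w',\dots,w^{(n)})+\phi(w)\big]dt,\qquad J^\phi(D;w)=|D|^{-1}I^\phi(D;w).$$

The integrand $f$ is fixed, while the potential $\phi$, a bounded continuous function of one variable, is allowed to vary. We are concerned with the problem

$$(P_D)\qquad \inf\{J^\phi(D;w):\ w\in H^n(D)\}$$

for long intervals, and with its limit

$$(P_\infty)\qquad \mu(\phi)=\inf\Big\{\liminf_{T\to\infty}J^\phi((0,T);w):\ w\in H^n_{loc}(R)\Big\}.$$

Write $x=(X,x_n)$, $X=(x_0,\dots,x_{n-1})$ and $X_w=(w,\dots,w^{(n-1)})$. Denote by $\mathfrak M_n$ the set of integrands

$$f(x)=a(X)x_n^2+b(X)x_n+g(X),\qquad a,b,g\in C^\infty(R^n),\quad a>0,\tag{1.1}$$

for which there are $c_1,c_2>0$ with

$$I^0(D;w)\ge c_1\|w\|^2_{H^n(D)}-c_2|D|\qquad\text{whenever } |D|\ge1.\tag{1.2}$$

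We call $f$ *semilinear* if $a$ is constant. We call it *reversible* if it is invariant under $x\mapsto\check x$, where $\check x_j=(-1)^jx_j$. The main examples are the Landau energies

$$f=x_n^2+\sum_{j=1}^{n-1}\beta_jx_j^2+W(x_0),\qquad W(u)/u^2\to\infty\ \text{ as } |u|\to\infty,\tag{1.3}$$

with $W$ smooth and $\beta_j$ of arbitrary sign. For these, (1.2) follows by interpolation. The case $n=2$ is the model of Coleman, Marcus and Mizel [4], and $n=4$ contains the one-dimensional Lifshitz–Petrich model [9].

For $n=2$ periodic minimizers of $(P_\infty)$ exist, by Leizarowitz and Mizel [8] and Zaslavski [13]. Marcus and Zaslavski [11] proved that an arbitrarily small smooth potential makes the periodic minimizer unique and turns it into a turnpike for $(P_D)$. They also showed that this property is generic. Their proof rests on the fact that distinct periodic minimizers are disjoint simple closed curves in the plane of $(w,w')$. We ask whether generic uniqueness is an accident of planar topology.

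The general theory of minimizing measures does not answer this question. Generic uniqueness is known for Tonelli Lagrangians (Mañé [10], see also Bernard and Contreras [3]), and $C^2$ generic periodicity was recently obtained by Du, Su and Thieullen [5]. There the perturbation is an arbitrary function of the configuration, which here would be the whole vector $X_w$. A potential $\phi(w)$ sees only the distribution of the values of $w$, and Mañé's argument gives uniqueness of that distribution and nothing more.

Our main result is that, for a reversible semilinear integrand of any order and a generic $C^1$ potential, *the distribution of values determines the ground state up to reflection*. We also show that this fails for general integrands as soon as $n\geq 3$.

The precise statements require some definitions. Let $\mathcal W=C^{n-1}(R)$, with the topology of locally uniform convergence of $X_w$. Translations and the reflection $\check w(t)=w(-t)$ act on $\mathcal W$. We put $I^\phi(D;w)=+\infty$ if $w\notin H^n(D)$.

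DEFINITION 1.1. – A *ground state* is a translation invariant probability measure $\nu$ on $\mathcal W$ such that $\int I^\phi((0,1);w)\,d\nu=\mu(\phi)$. It is *symmetric* if it is invariant under reflection. Its *distribution* is the law of $w(0)$.

DEFINITION 1.2. – Let $f$ be reversible. We say that $f+\phi$ has the *mean turnpike property* (MTP) if there is a symmetric ground state $\nu$ such that the following holds. Whenever $T_i\to\infty$, $v_i\in H^n_{loc}(R)$ and $J^\phi((0,T_i);v_i)\to\mu(\phi)$,

$$\frac1{T_i}\int_0^{T_i}\Theta(v_i(s+\cdot))\,ds\to\int\Theta\,d\nu\tag{1.4}$$

for every bounded continuous $\Theta$ on $\mathcal W$ with $\Theta(\check w)=\Theta(w)$.

Take for $\Theta$ the truncated distance to $\operatorname{supp}\nu$ in $C^{n-1}[-l,l]$. Then (MTP) says that a minimizer of $(P_D)$, with $|D|$ large, is uniformly close to an element of $\operatorname{supp}\nu$ in all windows of length $2l$ except a small fraction of them.

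PROPOSITION 1.1. – *Let $f\in\mathfrak M_n$ be reversible. Then $f+\phi$ has (MTP) if and only if it has exactly one symmetric ground state. In this case the ergodic ground state is unique up to reflection.*

For $1\le r<\infty$ let $\mathfrak B^r$ be the closure of $C_c^\infty(R)$ in the norm of $C^r(R)$, a Hölder norm if $r$ is not an integer. A subset is *residual* if it contains a countable intersection of open dense sets.

THEOREM 1.1. – *Let $n\ge2$, let $f\in\mathfrak M_n$ be reversible and semilinear, and let $1\le r<3/2$. For every $\phi$ in a residual subset of $\mathfrak B^r$, the ergodic ground state of $f+\phi$ is unique up to reflection and (MTP) holds.*

THEOREM 1.2. – *Let $f\in\mathfrak M_n$ be reversible and semilinear, and let $1\le r<\infty$.*

*(i) For every $\phi$ in a residual subset of $\mathfrak B^r$, problem $(P_\infty)$ has at most one periodic minimizer, up to translation and reflection.*

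*(ii) If $n\le3$, a periodic minimizer exists for every $\phi\in\mathfrak B^r$. For $\phi$ in a residual set it is unique up to translation, its translates carry the only ground state, and (MTP) holds.*

Constants count as periodic functions. The existence statement in (ii) is false for $n=4$. Indeed, the integrand

$$(x_4+3x_2+2x_0)^2+\big[(x_2+2x_0)^2+(x_3+2x_1)^2-1\big]^2+\big[2(x_2+x_0)^2+(x_3+x_1)^2-1\big]^2$$

is reversible and semilinear, and it vanishes only along the functions $\cos(t+\theta_1)+2^{-1/2}\cos(\sqrt2\,t+\theta_2)$. This is why Theorem 1.1 is formulated for measures.

THEOREM 1.3. – *(i) For every $n\ge3$ there is a reversible $f\in\mathfrak M_n$ such that, for every continuous $\phi$ with $\sup|\phi|\le1$, there are two symmetric ground states with disjoint supports.*

*(ii) For every $n\ge6$ there is a reversible $f\in\mathfrak M_n$ such that, for every $\phi\in C^2(R)$ with $\|\phi\|_{C^2}\le1$, problem $(P_\infty)$ has no periodic minimizer and there are uncountably many ergodic ground states.*

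The results of [11, Theorems 3.1, 3.2] need no semilinearity. Part (i) shows that in this generality they hold only in order two. Part (ii) shows that generic periodicity, with respect to potentials $\phi(w)$, is false for smooth higher order problems that satisfy the strict Legendre condition.

These results have limits. Property (MTP) is an averaged statement, weaker than the strong turnpike property of [11]. We do not know whether Theorem 1.1 holds for $r\ge3/2$ when $n\ge4$, or whether Theorem 1.3(ii) holds for $n=3,4,5$. The integrands of Theorem 1.3 are specially constructed, and their stability is asserted only with respect to potentials.

Several ideas come from earlier work. Section 2 adapts standard arguments of [8, 10, 11, 12]. The use of $w$ as independent variable on a monotone arc is familiar for $n=2$, see [2]. That a density should determine a ground state recalls the Hohenberg–Kohn theorem [7], although the proof here is unrelated. The bracket computation of Section 3 is in the spirit of geometric control theory [1, 6].

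Proposition 1.1 is proved in Section 2, Theorems 1.1 and 1.2 in Section 3, and Theorem 1.3 in Section 4. Two technical lemmas are left to the appendices.

## 2. GROUND STATES AND (MTP)

In this section $f\in\mathfrak M_n$. The constants $C$ are uniform for $\phi$ in a bounded subset of $C^0(R)$.

Two elementary facts will be used repeatedly. First, $I^\phi(D;\cdot)$ is lower semicontinuous on $\mathcal W$, by (1.1). Second, by Hermite interpolation, any two points of a bounded subset of $R^n$ can be joined in unit time by a curve $X_v$ of bounded energy. Similarly, the end values of a given curve can be moved slightly with a small change of energy.

A *loop* is a function $w\in H^n(D)$ such that $X_w$ has the same value at both ends of $D$. For the moment let $\mu$ be the infimum of $J^\phi$ over all loops. It is finite by (1.2). Define the *excess* and the *defect* of $w$ on $D$ by

$$E(D;w)=I^\phi(D;w)-\mu|D|,\qquad \Gamma(D;w)=E(D;w)-\inf E(D';v).$$

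The infimum is over intervals $D'$ *of any length* and functions $v$ such that $X_v$ has the same initial and final values as $X_w$. Loops have nonnegative excess. The defect is nonnegative and increases with $D$.

LEMMA 2.1. – *If $|D|\ge1$, then $E(D;w)\ge-C$ for every $w$. Consequently $\mu=\mu(\phi)$, and every translation invariant probability measure has mean energy at least $\mu$.*

*Proof.* – Divide $D$ into cells of length between 1 and 2, and call a cell *cheap* if its excess is at most 1. By (1.2), $|X_w|\le C$ on cheap cells. If there is no cheap cell, the excess is positive. Otherwise discard the cells before the first cheap cell and after the last one. This does not increase the excess. What remains can be closed into a loop in unit time at bounded cost, which proves the inequality. The other assertions follow on dividing by $|D|$. □

Call $w\in H^n_{loc}(R)$ *perfect* if $\Gamma(D;w)=0$ for every $D$ and $\liminf|X_w(t)|<\infty$ both as $t\to+\infty$ and as $t\to-\infty$. Let $\mathcal P(\phi)$ be the set of perfect functions.

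LEMMA 2.2. – *A perfect function satisfies $\|w\|_{H^n(t,t+1)}\le C$ for all $t$, and $|E(D;w)|\le C$ for $|D|\ge1$. If $\phi_i\to\phi$ uniformly and $w_i\in\mathcal P(\phi_i)$, then a subsequence of $\{w_i\}$ converges in $\mathcal W$ to an element of $\mathcal P(\phi)$. In particular $\mathcal P(\phi)$ is compact.*

*Proof.* – Use the cells $(j,j+1)$, $j\in Z$. Choose $t_i\to\infty$ with $X_w(t_i)$ bounded. For fixed $j$, comparison with a connection of unit length shows that $E((j,t_i);w)$ is bounded above. Hence there are cheap cells arbitrarily far to the right, and likewise to the left.

At the ends of a maximal block of cells which are not cheap we have $|X_w|\le C$. By the same comparison the block has excess at most $C$. So every cell has excess at most $C$, and (1.2) gives the first bound. The second follows by comparison and Lemma 2.1.

The first bound gives a convergent subsequence $w_i\to w$, and clearly $\mu(\phi_i)\to\mu(\phi)$. A competitor for $w$ becomes a competitor for $w_i$ after a small change of its end values. Lower semicontinuity now gives $\Gamma(D;w)=0$. □

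LEMMA 2.3. – *(i) The ground states are exactly the translation invariant probability measures on $\mathcal P(\phi)$.*

*(ii) If $v_i,T_i$ are as in Definition 1.2, then a subsequence of the measures $T_i^{-1}\int_0^{T_i}\delta_{v_i(s+\cdot)}\,ds$ converges weakly to a ground state. In particular ground states exist.*

*Proof.* – (i) An invariant measure on $\mathcal P(\phi)$ has mean energy $\mu$, by Lemma 2.2. Conversely, let $\nu$ be a ground state and $l>0$. Replace $w$ by nearly optimal competitors on $N$ consecutive intervals of length $l$, and apply Lemma 2.1. This gives

$$E((0,Nl+1);w)\ge\sum_{j=0}^{N-1}\Gamma((jl,jl+l);w)-C.$$

Integrating and letting $N\to\infty$, we get $\Gamma((0,l);w)=0$ for $\nu$-almost every $w$. By invariance and Poincaré's recurrence theorem, almost every $w$ is perfect.

(ii) By (1.2), the $i$-th measure of the set $\{\|w\|^2_{H^n(-l,l)}>M\}$ is at most $Cl/M+2l/T_i$. Hence the sequence is tight, and its limit points are invariant. Also by (1.2),

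$$\int_1^{T_i-2}I^\phi((s,s+1);v_i)\,ds\le I^\phi((0,T_i);v_i)+C.$$

By lower semicontinuity a limit point has mean energy at most $\mu$. □

*Proof of Proposition 1.1.* – If the symmetric ground state is unique, it is the symmetrization of every limit point in Lemma 2.3(ii). This gives (1.4).

Conversely, assume (MTP), and let $\nu'$ be an ergodic ground state. Apply (1.4) to a $\nu'$-typical function. By the ergodic theorem, $\frac12(\nu'+\check\nu')=\nu$. By ergodic decomposition, $\nu$ is the only symmetric ground state, and $\nu',\check\nu'$ are the only ergodic ones. □

For the rest of the section let $f$ be semilinear and $\phi\in C^1$. By the usual bootstrap, a function of zero defect is of class $C^{2n}$ and solves the Euler–Lagrange equation

$$w^{(2n)}=c\,\phi'(w)+G(w,\dots,w^{(2n-1)}),\tag{2.1}$$

where $c$ is a constant and $G$ is smooth. The derivatives of order at most $2n$ are bounded uniformly on $\mathcal P(\phi)$. Since the length of the interval is free, variations of the independent variable give

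$$f+\phi(w)-\sum_{j=1}^nw^{(j)}\sum_{i=j}^n\Big(-\frac d{dt}\Big)^{i-j}f_{x_i}=\mu.\tag{2.2}$$

If $w',\dots,w^{(n)}$ all vanish at $t_0$, then (2.2) shows that the constant $w(t_0)$ is a minimizer of $(P_\infty)$.

As $\phi'$ is only continuous, the usual uniqueness theorem does not apply to (2.1). The following substitute is proved in Appendix A.

LEMMA A. – *Let $w_1,w_2$ solve (2.1) and have the same derivatives of orders $0,\dots,2n-1$ at $t_0$. If $w_1^{(j)}(t_0)\ne0$ for some $j\in\{1,\dots,n\}$, then $w_1=w_2$ near $t_0$.*

Call $w$ *recurrent* if it is a limit point of its translates $w(\cdot+t)$ both as $t\to+\infty$ and as $t\to-\infty$. Every ground state is carried by the Borel set of recurrent perfect functions. The next lemma is a version of Mather's graph theorem [12] and of [11, Lemma 2.8].

LEMMA 2.4. – *Let $f$ be semilinear and $\phi\in C^1$, and suppose that no constant is a minimizer. If $w_1,w_2$ are recurrent perfect functions and $X_{w_1}(0)=X_{w_2}(0)$, then $w_1=w_2$.*

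*Proof.* – Let $w$ be recurrent and perfect, with $w(\cdot+t_i)\to w$ and $t_i\to\infty$. Compare $w$ on $(-3,t_i-2)$ with a slight modification of $w$ on $(-3,-2)$. This gives $E((-2,t_i-2);w)\le o(1)$. A small change on $(-2,-1)$ turns this piece into a loop. Thus $w|_{[-1,1]}$ is part of loops of arbitrarily small excess.

Take such loops for $w_1$ and $w_2$, cut both at time $0$ and join them. The new loop contains the function $v$ which equals $w_1$ on $[-1,0]$ and $w_2$ on $[0,1]$. Since all loops have nonnegative excess, $\Gamma((-1,1);v)=0$. Hence $v\in C^{2n}$, so $w_1$ and $w_2$ have the same Cauchy data at $0$. The set where their Cauchy data agree is closed. It is open by (2.2) and Lemma A. □

## 3. PROOF OF THEOREMS 1.1, 1.2

Both theorems will follow from a statement about a single potential. Call $\phi$ *rough* if, for some integer $k\ge1$, it is of class $C^k$ on $R$ but of class $C^{k+1}$ on no interval. For a compact translation invariant set $K\subset\mathcal W$ let

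$$\operatorname{cr}K=\{w(0):\ w\in K,\ w'(0)=0\}$$

be its set of critical values. This set is compact.

THEOREM 3.1. – *Let $f\in\mathfrak M_n$ be reversible and semilinear, let $\phi$ be rough, and suppose that no constant is a minimizer. Let $\nu_1,\nu_2$ be symmetric ground states with the same distribution, and put $K=\operatorname{supp}\nu_1\cup\operatorname{supp}\nu_2$. If $\operatorname{cr}K$ is nowhere dense, then $\nu_1=\nu_2$.*

The plan is as follows. On an interval of regular values we take the value $u$ of $w$ as independent variable. The increasing arcs of perfect functions then solve a Hamiltonian system in which $\phi(u)$ is an external force. We study the observables which have the same mean for $\nu_1$ and $\nu_2$ at every level $u$. When such an identity is differentiated, the roughness of $\phi$ splits it into two identities. This produces a Lie algebra of observables, and we show that it contains every function of $X_w$.

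Let $Q$ be a compact interval disjoint from $\operatorname{cr}K$, and let $u_0$ be an interior point of $Q$. Put

$$\Sigma=\{w\in K:\ w(0)=u_0,\ w'(0)>0\},\qquad B_Q=\{w\in K:\ w(0)\in Q,\ w'(0)>0\}.$$

By compactness, $|w'|$ is bounded away from zero wherever a function $w\in K$ takes a value in $Q$. So each $w\in\Sigma$ has a local inverse $t_w:Q\to R$ with $t_w(u_0)=0$. Put $q_w=dt_w/du>0$.

The map $(w,u)\mapsto w(\cdot+t_w(u))$ is a homeomorphism of $\Sigma\times Q$ onto $B_Q$. By translation invariance, in these coordinates

$$d\nu_i=q_w(u)\,du\,d\hat\nu_i(w),\qquad i=1,2,\tag{3.1}$$

with finite measures $\hat\nu_i$ on $\Sigma$. Since $\nu_i$ is symmetric, its distribution has the density $2\int q_w(u)\,d\hat\nu_i$ on $Q$. Hence $\sigma=\hat\nu_1-\hat\nu_2$ satisfies

$$\int_\Sigma q_w(u)\,d\sigma(w)=0,\qquad u\in Q.\tag{3.2}$$

Put $m=n-2$ and write $q_j$ for the $j$-th derivative of $q$ with respect to $u$. On an increasing arc $w'=1/q_0$, and

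$$w^{(j)}=-q_0^{-j-1}q_{j-1}+(\text{a smooth function of }q_0,\dots,q_{j-2}),\qquad j\ge2.$$

Thus $(u,q_0,\dots,q_m)$ and $X_w$ determine each other. The excess of the arc is $\int(\ell+\phi(u)q_0)\,du$, where $\ell=q_0(f-\mu)$ is a smooth function of $u,q_0,\dots,q_{m+1}$. It is quadratic in $q_{m+1}$, with leading coefficient $a\,q_0^{-2n-1}$.

A compactly supported variation of $q$ may change the duration of the arc, but it preserves the end values of $X_w$. Since $w$ is perfect, $q_w$ is therefore an extremal. In Hamiltonian form it gives a solution $z_w(u)=(q_0,\dots,q_m,p_0,\dots,p_m)$ of the system with Hamiltonian $H-\phi(u)q_0$, where

$$H=\sum_{i<m}p_iq_{i+1}+\max_{q_{m+1}}\,(p_mq_{m+1}-\ell).$$

The function $H$ is smooth. Hence the curves $z_w$ are of class $C^{k+1}$, with bounds uniform in $w\in\Sigma$. They lie in a compact subset of $\Omega=\{q_0>0\}\subset R^{2m+2}$.

Let $\mathcal C=C^\infty(\operatorname{int}Q\times\Omega)$, with its usual topology and the Poisson bracket $\{q_i,p_j\}=\delta_{ij}$. The operator $LF=\partial_uF+\{F,H\}$ is a derivation both of the product and of the bracket. It satisfies

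$$Lq_i=q_{i+1}\quad(i<m),\qquad \{q_m,Lq_m\}=\kappa:=q_0^{2n+1}/(2a).\tag{3.3}$$

For $F\in\mathcal C$ put $\langle F\rangle(u)=\int F(u,z_w(u))\,d\sigma(w)$. This is a function of class $C^{k+1}$. Define

$$\mathcal I=\{F\in\mathcal C:\ \langle F\rangle\equiv0\},\qquad \mathcal J=\{F\in\mathcal I:\ \{F,F'\}\in\mathcal I\ \text{ for all }F'\in\mathcal I\}.$$

LEMMA 3.1. – *$\mathcal J$ is a closed linear subspace of $\mathcal C$. It contains $q_0$, and it is stable under $L$ and under the bracket.*

*Proof.* – The first assertion is clear. Let $F\in\mathcal I$. Differentiating $\langle F\rangle\equiv0$ we obtain

$$\langle LF\rangle(u)=\phi(u)\,\langle\{F,q_0\}\rangle(u).$$

Both means are of class $C^{k+1}$. If the one on the right were nonzero at some point, then $\phi$ would be of class $C^{k+1}$ near that point. Therefore both vanish identically. So $L\mathcal I\subset\mathcal I$ and, by (3.2), $q_0\in\mathcal J$.

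The identity $\{LF,F'\}=L\{F,F'\}-\{F,LF'\}$ gives $L\mathcal J\subset\mathcal J$. The Jacobi identity gives $\{\mathcal J,\mathcal J\}\subset\mathcal J$. □

LEMMA 3.2. – *$\mathcal J$ contains every smooth function of $q_0,\dots,q_m$.*

*Proof. Step 1.* – Put $c_{ij}=\{L^iq_0,L^jq_0\}$. Then $Lc_{ij}=c_{i+1,j}+c_{i,j+1}$, and $c_{ij}=0$ for $i,j\le m$. If all $c_{ij}$ with $i+j=d$ vanish, those with $i+j=d+1$ agree up to sign. By induction and (3.3),

$$c_{ij}=0\quad(i+j\le2m),\qquad c_{ij}=\pm\kappa\quad(i+j=2m+1).$$

For $i\le m$ let $\mathcal A_i$ be the space of smooth functions of $q_0,\dots,q_i$. We use formal power series in a variable $s$. Put $\tilde q_i=e^{sL}q_i$ and $N=2(m-i)+1$. The relations above give

$$\{h,\tilde q_i\}=\pm\kappa\,\frac{\partial h}{\partial q_i}\,\frac{s^N}{N!}+O(s^{N+1}),\qquad h\in\mathcal A_i.\tag{3.4}$$

Since $L$ is a derivation, $e^{sL}(q_i^j)=\tilde q_i^{\,j}$. By Lemma 3.1, if $F,F'\in\mathcal J$ then all coefficients of the series $\{F,e^{sL}F'\}$ belong to $\mathcal J$.

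*Step 2.* – We show that $\mathcal A_0\subset\mathcal J$. Suppose that $q_0^j\in\mathcal J$ for some $j\ge1$. By (3.4), the first nonzero coefficient of

$$\{q_0,e^{sL}q_0^j\}=j\,\tilde q_0^{\,j-1}\{q_0,\tilde q_0\}$$

is a constant multiple of $q_0^{j+2n}$. Starting from $j=1$, we find that $\mathcal J$ contains $q_0P(q_0^{2n})$ for every polynomial $P$. These functions are dense in $C^\infty(0,\infty)$.

*Step 3.* – Suppose that $\mathcal A_i\subset\mathcal J$, with $i<m$. Let $h\in\mathcal A_i$ and $j\ge0$, and put $\Delta=\tilde q_i-q_i=sq_{i+1}+O(s^2)$. The Leibniz rule and the binomial formula give

$$\sum_{l=0}^{j+2}\binom{j+2}{l}\big\{h\,(-q_i)^{j+2-l},\,e^{sL}q_i^l\big\}=(j+2)\Delta^{j+1}\{h,\tilde q_i\}-(j+2)(j+1)\,h\,\Delta^j\{q_i,\tilde q_i\}.$$

All coefficients on the left belong to $\mathcal J$. By (3.4), the first term on the right is $O(s^{N+j+1})$. The coefficient of $s^{N+j}$ in the second term is a nonzero constant times $\kappa h\,q_{i+1}^j$. So these functions belong to $\mathcal J$. Since $\kappa$ is a positive element of $\mathcal A_0$, they span a dense subspace of $\mathcal A_{i+1}$. The lemma follows by induction. □

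*Proof of Theorem 3.1.* – By Lemma 3.2, evaluated at $u=u_0$, the measures $\hat\nu_1,\hat\nu_2$ have the same image under $w\mapsto X_w(0)$. Both are carried by recurrent functions, on which this map is injective by Lemma 2.4. An injective Borel map between standard Borel spaces sends Borel sets to Borel sets. Hence $\hat\nu_1=\hat\nu_2$.

By (3.1), $\nu_1$ and $\nu_2$ coincide on $B_Q$, and so on its translates and their reflections. No element of $K$ is constant and $\operatorname{cr}K$ is nowhere dense. Therefore countably many such sets, with varying $Q$, cover $K$. □

It remains to verify the hypotheses for generic potentials. The statement about distributions in the next lemma is Mañé's argument [10].

LEMMA 3.3. – *Let $1\le r<\infty$. There is a residual set $\mathfrak F^r\subset\mathfrak B^r$ such that every $\phi\in\mathfrak F^r$ is rough and all its ground states have the same distribution.*

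*Proof.* – Let $k$ be the integer part of $r$. The potentials for which $\phi^{(k)}$ is Lipschitz on a given interval, with a given constant, form a closed set with empty interior. Hence rough potentials are residual.

For $\psi\in C_c^\infty(R)$ let $d_\psi(\phi)$ be the diameter of the set of numbers $\int\psi(w(0))\,d\nu$, where $\nu$ runs over the ground states of $f+\phi$. By Lemmas 2.2 and 2.3(i), $d_\psi$ is upper semicontinuous. So $\{d_\psi=0\}$ is a countable intersection of open sets.

The function $s\mapsto\mu(\phi+s\psi)$ is concave. By Lemma 2.1, if $\nu$ is a ground state for $\phi+s\psi$, then $\int\psi(w(0))\,d\nu$ is a supergradient of this function at $s$. Thus $d_\psi(\phi+s\psi)=0$ for all but countably many $s$, and $\{d_\psi=0\}$ is dense. Now let $\psi$ run through a countable family which separates measures. □

The next lemma is the only place where $r<3/2$ is needed.

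LEMMA 3.4. – *Let $f$ be semilinear and $1\le r<3/2$. For $\phi$ in a residual subset of $\mathfrak B^r$, the set $\operatorname{cr}\mathcal P(\phi)$ contains no rational number. In particular it is nowhere dense.*

*Proof.* – Fix $u_0\in R$. By Lemma 2.2, the condition $u_0\notin\operatorname{cr}\mathcal P(\phi)$ is open. We prove that it is dense. Choose $\gamma\in(r,3/2)$ and $\chi\in C_c^\infty(R)$ equal to 1 near $u_0$. The potentials

$$\phi(u)=\phi_0(u)-\eta\,\chi(u)|u-u_0|^\gamma,\qquad \phi_0\in C_c^\infty(R),\quad\eta>0,$$

are dense in $\mathfrak B^r$. Each is the sum of a smooth function and the concave function $-\eta|u-u_0|^\gamma$.

Suppose that $w\in\mathcal P(\phi)$, $w(0)=u_0$ and $w'(0)=0$. Let $D=(-1,1)$, and let $\zeta\in C_c^\infty(D)$ equal 1 near $0$. For small $s>0$ consider

$$I^\phi(D;w+s\zeta)+I^\phi(D;w-s\zeta)-2I^\phi(D;w)\ge0.$$

The smooth terms contribute $O(s^2)$. The contribution of the concave term to the integrand is nonpositive everywhere. For $|t|\le c\sqrt s$ we have $|w-u_0|\le s$ and $\zeta=1$. There, by homogeneity and strict concavity, this contribution is at most $-c\eta s^\gamma$. Hence

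$$0\le Cs^2-c\,\eta\,s^{\gamma+1/2},$$

which is false for small $s$. □

*Proof of Theorem 1.1.* – Let $\phi$ belong to $\mathfrak F^r$ and to the set of Lemma 3.4. If a constant is a minimizer, then the distribution of every ground state is the point mass at that constant, and the ground state is unique. Otherwise Theorem 3.1 applies to any two symmetric ground states. Proposition 1.1 completes the proof. □

*Proof of Theorem 1.2.* – (i) Let $\phi\in\mathfrak F^r$. As before we may assume that no constant is a minimizer. Averaging over the translates of a periodic minimizer and of its reflection gives a symmetric ground state. Its critical values form a compact null set, by Sard's theorem. By Theorem 3.1 any two such ground states coincide, which is the assertion.

(ii) If a constant is a minimizer, existence is clear, and so is uniqueness for $\phi\in\mathfrak F^r$. Otherwise let $w$ be recurrent and perfect. It is bounded and not constant, so it is not monotone on any half line. Hence it has at least two critical points.

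If $w'(t_0)=0$, then $w$ and $w(2t_0-\cdot)$ have the same derivatives of orders $0,1,2$ at $t_0$. Since $n\le3$, Lemma 2.4 shows that they coincide. (For $n=2$ this is the argument of [11, Corollary 3.1].) A function which is even about two distinct points is periodic. So every ground state is carried by periodic minimizers whose reflections are also their translates. Existence follows from Lemma 2.3. The remaining assertions follow from (i) and Proposition 1.1. □

## 4. PROOF OF THEOREM 1.3

Two kinds of transformation of the graph of $w$ preserve the mean value of *every* potential. These are the dilations $t\mapsto ct$ and the shears $t\mapsto t+A(w)$. We construct integrands which are locally invariant under them. It suffices to treat $\phi$ in a ball of some radius $\delta>0$, since $f$ can then be replaced by $f/\delta$.

*Proof of Theorem 1.3(i).* – Let $\gamma_1,\gamma_2\subset R^n$ be the curves $X_w$ for $w=\cos t$ and $w=\cos2t$. They are disjoint because $n\ge3$. Let $\Lambda$ multiply each $x_j$ by $2^j$. Choose a thin closed tube $\mathcal T_1$ around $\gamma_1$, invariant under $X\mapsto\check X$ and disjoint from $\mathcal T_2=\Lambda\mathcal T_1$. Put

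$$f_*=(x_0^2+x_1^2-1)^2+\sum_{j=0}^{n-2}(x_{j+2}+x_j)^2.$$

By a symmetric partition of unity in $X$, glue $f_*$ on $\mathcal T_1$, $f_*\circ\Lambda^{-1}$ on $\mathcal T_2$, and $1+|x|^2$ away from the tubes. This gives a reversible $f\in\mathfrak M_n$ with $f\geq0$ and $\min_{x_n}f>0$ off $\gamma_1\cup\gamma_2$.

Let $\sup|\phi|\le\delta$. The substitution $w(t)\mapsto w(2t)$ shows that the infimum of $J^\phi$ over loops in $\mathcal T_1$ equals the infimum over loops in $\mathcal T_2$. Call it $\mu'$, so that $|\mu'|\le\delta$. We claim that $\mu'=\mu(\phi)$ if $\delta$ is small. In the proof of this claim the excess is measured with respect to $\mu'$.

Let $U$ be the closed $\epsilon$-neighbourhood of $\gamma_1\cup\gamma_2$. Choose $\delta<\epsilon$ so small that $f\ge4\delta$ off $U$. Then $f+\phi-\mu'\ge f/2$ off $U$. In particular a loop which misses $U$ has positive excess.

For any other loop, call an *excursion* a maximal time interval spent outside $U$ during which the loop leaves the tubes. An excursion crosses a fixed shell on which $f\ge c|X_w'|$. So its excess is at least some $c_0>0$ independent of $\epsilon$. Between consecutive excursions the loop stays in one tube, and it starts and ends in $U$. This piece can be closed inside that tube, by following $\gamma_i$ approximately, at the cost $O(\epsilon)$. Its excess is therefore at least $-C\epsilon$. A loop without excursions stays in one tube. For small $\epsilon$ all loops thus have nonnegative excess, and the claim follows.

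Apply Lemma 2.3(ii) to minimizing sequences of loops in $\mathcal T_1$ and in $\mathcal T_2$, extended periodically, and symmetrize. The two ground states obtained have disjoint supports. □

For part (ii) we use a plane of shears which returns rotated through an irrational angle after each oscillation of $w$. Modulo these shears the problem has a nondegenerate closed orbit. The following lemma, proved in Appendix B, describes its perturbations.

Let $N=(R/2\pi Z)\times\{y\in R^d:|y|\le\rho\}$, with points $Y=(s,y)$. Let $V_0,V_1$ be smooth vector fields on $N$ such that $V_0=\partial_s$ on $\{y=0\}$. Write

$$\dot y=A(s)y+B(s)v\tag{4.1}$$

for the linearization at $y=0$, $v=0$ of the $y$-component of $\dot Y=V_0+vV_1$.

LEMMA B. – *Suppose that every vector of $R^d$ is the value at $s=0$ of a solution $(y,v)$ of (4.1) which vanishes for large negative $s$. Let $e_0,e_1\in C^2(N)$ have norms at most $\epsilon$, with $\epsilon$ sufficiently small. Then there is a number*

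$$\mathcal S=\int_0^{2\pi}e_0(s,0)\,ds+O(\epsilon^2),$$

*depending continuously on $(e_0,e_1)$, with the following property. If $\mathcal S=0$, there are $\Phi\in C^1(N)$ and $v_*,\mathcal R\in C(N)$ such that, for all $Y$ and $v$,*

$$v^2+|y|^2+e_0+ve_1-d\Phi\cdot(V_0+vV_1)=(v-v_*)^2+\mathcal R.\tag{4.2}$$

*Here $\mathcal R\ge0$, and its zero set is a closed orbit $y=y_*(s)$ of $V_0+v_*V_1$. Moreover $\|\Phi\|_{C^1}$, $v_*$ and $y_*$ are $O(\epsilon)$.*

*Proof of Theorem 1.3(ii). Step 1: the shears.* – Define the $2\pi$-periodic function $w_*$ by $w_*(\theta+\frac12\cos\theta)=\cos\theta$, and let $\gamma$ be the embedded closed curve $X_{w_*}$. On $\gamma$ we have $1/x_1=\frac12\pm(1-x_0^2)^{-1/2}$ for $|x_0|<1$, and $x_3=-3/2$ for $|x_0|=1$. Hence $\gamma$ is disjoint from its mirror image.

Let $\xi$ be a smooth function of one variable, with primitive $\Xi$. The shear $(t,w)\mapsto(t+\Xi(w),w)$ induces a map $S_\xi$ on the vectors $X$ and $x$, defined where $1+\xi(x_0)x_1>0$. It preserves $x_0$, it is affine in $x_n$ with nonzero slope, and $S_\xi S_{\tilde\xi}=S_{\xi+\tilde\xi}$. It changes $dt$ into $dt+\xi\,dx_0$.

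The infinitesimal generator of $S_\xi$ at $X_w(t_0)$ is the vector of derivatives of orders $0,\dots,n-1$ of $-\Xi(w)w'$ at $t_0$, where $\Xi(w(t_0))=0$. Suppose that $(\xi,\xi')\ne(0,0)$ at $w(t_0)$. If $w'(t_0)\ne0$, then $\Xi(w)w'$ vanishes at $t_0$ to order exactly 1 or 2. At a nondegenerate critical point it vanishes to order exactly 3 or 5. Since $n\ge6$, at every point of $\gamma$ the generator is nonzero and is not tangent to $\gamma$.

Choose $\beta\in C_c^\infty(-\frac12,\frac12)$, $\beta\ge0$, such that $\omega=\int\beta$ is an irrational multiple of $2\pi$. Near $\gamma$ define a multivalued function $\vartheta$ by

$$d\vartheta=\big(1+\beta(x_0)\mathbf 1_{\{x_1>0\}}\big)\,dx_0.$$

Locally $\vartheta$ is a smooth function of $x_0$ with positive derivative. It increases by $\omega$ after one turn along $\gamma$. For $\alpha\in\mathbb C$ let $S_\alpha$ be the shear with $\xi=\operatorname{Re}(\alpha e^{i\vartheta})$. If $\alpha\neq0$ then $(\xi,\xi')\ne(0,0)$ everywhere. So the generators form a field of 2-planes along $\gamma$ which do not contain the tangent. The planes do not depend on the branch of $\vartheta$.

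*Step 2: coordinates.* – Choose a submanifold $N\supset\gamma$ of codimension 2, transversal to these planes. The plane field is trivialized by $\zeta=\alpha e^{i\vartheta}$, so the normal bundle of $\gamma$ in $N$ is orientable, hence trivial. We may therefore use coordinates $Y=(s,y)$ on $N$ as in Lemma B, with $d=n-3$ and $(s,0)=X_{w_*}(s)$. For small $\rho$ the map

$$(Y,\zeta)\mapsto X=S_\alpha Y,\qquad \alpha=\zeta e^{-i\vartheta(Y)},\qquad |y|,|\zeta|\le\rho,$$

is single valued. It is a diffeomorphism onto a tube $\mathcal T$ around $\gamma$ which is disjoint from its mirror image.

For $X\in\mathcal T$ let $v$ be the last component of $S_{-\alpha}(X,x_n)$ minus $w_*^{(n)}(s)$, and put

$$d\tau=(1-x_1\operatorname{Re}\zeta)\,dt=dt-\operatorname{Re}(\alpha e^{i\vartheta})\,dx_0.$$

In these variables the equation $X'=(x_1,\dots,x_n)$ is equivalent to a system

$$\frac{dY}{d\tau}=V_0(Y)+vV_1(Y),\qquad \frac{d\alpha}{d\tau}=e^{-i\vartheta}\big(a_0(Y)+v\,a_1(Y)\big),\tag{4.3}$$

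with smooth single valued $V_0,V_1,a_0,a_1$. Indeed, this is clear at points where $\alpha=0$. The general case follows because a shear with constant parameter preserves $Y$, $v$ and $d\tau$, and adds a constant to $\alpha$.

Since $w_*$ corresponds to $y=0$, $\alpha=0$, $v=0$, we have $V_0=\partial_s$ and $a_0=0$ on $\gamma$. Differentiating the family $w_*+\eta z$ at $\eta=0$, with $z\in C_c^\infty(R)$, gives solutions of (4.1) with arbitrary $y(0)$. So the hypothesis of Lemma B holds.

*Step 3: the integrand.* – Let $h\ge0$ be a smooth function on $\mathbb C$ whose zero set is the annulus $\rho/8\le|\zeta|\le\rho/4$. On $\mathcal T$ put

$$f_*=(1-x_1\operatorname{Re}\zeta)\big(v^2+|y|^2+h(\zeta)\big).$$

Let $\chi(X)$ be a cut-off function supported in the interior of $\mathcal T$ and equal to 1 near $\mathcal T'=\{|y|,|\zeta|\le\rho/2\}$. Define

$$f(x)=\chi(X)f_*(x)+\chi(\check X)f_*(\check x)+\big(1-\chi(X)-\chi(\check X)\big)(1+|x|^2).$$

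Then $f\in\mathfrak M_n$ is reversible, and $f\ge c(1+|x|^2)$ when $X$ lies outside $\mathcal T'$ and its mirror image.

*Step 4: the effect of a potential.* – Let $\|\phi\|_{C^2}\le\delta$ and $|\lambda|\le2\delta$. The form $(\phi(x_0)-\lambda)e^{i\vartheta}dx_0$ is closed on the universal cover of $\mathcal T$. Since $e^{i\omega}\ne1$, it has a unique primitive $\Psi$ which is multiplied by $e^{i\omega}$ after one turn. The functions $\alpha\Psi$ and $e^{-i\vartheta}\Psi$ are single valued, and the latter depends only on $Y$. By (4.3),

$$(\phi-\lambda)\,dt=(\phi-\lambda)\,d\tau+\operatorname{Re}(\alpha\,d\Psi)=d\operatorname{Re}(\alpha\Psi)+(e_0+ve_1)\,d\tau,$$

where

$$e_0=\phi-\lambda-\operatorname{Re}(e^{-i\vartheta}\Psi a_0),\qquad e_1=-\operatorname{Re}(e^{-i\vartheta}\Psi a_1).$$

The essential point is that $e_0,e_1$ are functions of $Y$ alone. Their $C^2$ norms are $O(\delta)$. In Lemma B we have

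$$\mathcal S=\int_0^{2\pi}\phi(w_*)\,dt-2\pi\lambda+O(\delta^2).$$

For small $\delta$ this has opposite signs at $\lambda=\pm2\delta$. Fix $\lambda$ such that $\mathcal S=0$.

Put $\Pi_0=\chi\cdot(\Phi+\operatorname{Re}(\alpha\Psi))$ and $\Pi(X)=\Pi_0(X)-\Pi_0(\check X)$. Then $\Pi$ has compact support and $\|\Pi\|_{C^1}=O(\delta)$. By (4.2), along any curve $X_w$ in $\mathcal T'$,

$$(f+\phi-\lambda)\,dt-d\Pi=\big[(v-v_*)^2+\mathcal R+h(\zeta)\big]\,d\tau.\tag{4.4}$$

The reflected identity holds in the mirror image of $\mathcal T'$. Elsewhere the left side is strictly positive for small $\delta$, by Step 3. In particular $\mu(\phi)\ge\lambda$.

*Step 5: conclusion.* – Up to reflection, the left side of (4.4) vanishes identically along $w$ exactly when $Y$ runs through the closed orbit $y=y_*(s)$, $v=v_*$, and $\zeta$ stays in the annulus. Along this orbit, by (4.3), $d\alpha/d\tau$ is $e^{-i\vartheta}$ times a periodic function of size $O(\delta)$. Since $e^{i\omega}\ne1$, there is a particular solution $\alpha_*=O(\delta)$ which is multiplied by $e^{-i\omega}$ after each turn. The general solution is $\alpha_*+\alpha_0$, that is,

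$$\zeta=\zeta_*(s)+\alpha_0e^{i\vartheta},\qquad\alpha_0\in\mathbb C,\tag{4.5}$$

with $\zeta_*$ periodic and $O(\delta)$.

If $\rho/7\le|\alpha_0|\le\rho/5$, this solution stays in the annulus and has mean energy $\lambda$. Hence $\mu(\phi)=\lambda$. Different values of $|\alpha_0|$ give disjoint invariant tori, and each of them carries an ergodic ground state.

Finally, let $w$ be a periodic minimizer. The nonnegative left side of (4.4) has zero integral over a period, so it vanishes. Thus $w$ or $\check w$ satisfies (4.5), and $\alpha_0\ne0$ because $|\zeta|\ge\rho/8$. But at successive passages through $s=0$ the number $\zeta-\zeta_*(0)$ is multiplied by $e^{i\omega}$, so it never repeats a value. This contradicts periodicity. □

## APPENDIX A

*Proof of Lemma A.* – Take $t_0=0$ and consider small $t>0$. The case $t<0$ is the same. Put

$$z=w_2-w_1,\qquad Z(t)=\max_{[0,t]}|z^{(2n-1)}|,\qquad W_\theta=w_1+\theta z\quad(0\le\theta\le1).$$

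Then $|z^{(j)}(t)|\le Z(t)\,t^{2n-1-j}$ for $j\le 2n-1$. Let $l\le n-1$ be the order of vanishing of $w_1'$ at $0$. By Taylor's formula, $|W_\theta'|\ge ct^l$ and $|W_\theta''|\le Ct^{l-1}$, uniformly in $\theta$. Hence $\zeta_\theta=z/W_\theta'$ satisfies

$$|\zeta_\theta(t)|\le CtZ(t),\qquad |\zeta_\theta'(t)|\le CZ(t).$$

For $\psi\in C^1(R)$, integration by parts gives

$$\int_0^t\big[\psi(w_2)-\psi(w_1)\big]=\int_0^1\Big[\psi(W_\theta(t))\,\zeta_\theta(t)-\int_0^t\psi(W_\theta)\,\zeta_\theta'\Big]d\theta.$$

By approximation this identity holds for every continuous $\psi$, in particular for $\psi=\phi'$. Its right side is then at most $CtZ(t)$ in absolute value. Subtract the equations (2.1) for $w_1$ and $w_2$ and integrate. Since $G$ is locally Lipschitz, we obtain $Z(t)\le CtZ(t)$. Therefore $Z(t)=0$ for small $t$. □

## APPENDIX B

*Proof of Lemma B.* – Let $P=(\varsigma,p)$ be the momenta conjugate to $(s,y)$, and consider the Hamiltonian

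$$\mathcal H(Y,P)=P\cdot V_0+\tfrac14(P\cdot V_1-e_1)^2-|y|^2-e_0.$$

With $\hat v=\frac12(P\cdot V_1-e_1)$ we have, for every $v$,

$$v^2+|y|^2+e_0+ve_1-P\cdot(V_0+vV_1)=(v-\hat v)^2-\mathcal H(Y,P).\tag{B.1}$$

First let $e_0=e_1=0$. Then $\{y=0,\ P=0\}$ is a closed orbit in the level $\mathcal H=0$. Near it this level is a graph $\varsigma=O(|y|^2+|p|^2)$, and the linearized equations are

$$\dot y=Ay+\tfrac12BB^Tp,\qquad \dot p=-A^Tp+2y.$$

They give $(p\cdot y)^{\cdot}=2|y|^2+\frac12|B^Tp|^2$. So a periodic solution satisfies $y=0$, $B^Tp=0$ and $\dot p=-A^Tp$. Then $p\cdot\tilde y$ is constant along every solution $(\tilde y,\tilde v)$ of (4.1), and the hypothesis gives $p=0$. Thus 1 is not an eigenvalue of the linearized return map.

For small $\epsilon$ the Hamiltonian changes by $O(\epsilon)$ in $C^2$ near this orbit. By the implicit function theorem the level $\mathcal H=0$ contains a closed orbit

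$$y=y_*(s),\qquad P=P_*(s)=(\varsigma_*(s),p_*(s)).$$

It is $O(\epsilon)$ in $C^1$ and depends continuously on $(e_0,e_1)$. Along it $\dot Y=V_0+\hat vV_1$ and $\hat v=O(\epsilon)$. Define $\mathcal S=\oint P_*\,dY$. By (B.1),

$$\mathcal S=\oint\big(\hat v^2+|y_*|^2+e_0+\hat ve_1\big)\,d\tau=\int_0^{2\pi}e_0(s,0)\,ds+O(\epsilon^2).$$

Suppose that $\mathcal S=0$. Then the function

$$\Phi(s,y)=\int_0^sP_*\,dY+p_*(s)\cdot(y-y_*(s)),$$

where the integral is taken along the orbit, is single valued on $N$. It is $O(\epsilon)$ in $C^1$, and

$$d\Phi=\big(\varsigma_*+p_*'\cdot(y-y_*),\ p_*\big).$$

Put $\mathcal R=-\mathcal H(Y,d\Phi)$ and $v_*=\frac12(d\Phi\cdot V_1-e_1)$. Then (B.1) becomes (4.2).

On the orbit $\mathcal R=0$. By Hamilton's equations, there we also have

$$\partial_y\mathcal R=-\mathcal H_y-\mathcal H_\varsigma\,p_*'=\dot p-\dot s\,p_*'=0.$$

Finally $\partial_y^2\mathcal R=2\,\mathrm{Id}+O(\epsilon)$ throughout $N$. Hence $\mathcal R\ge\frac12|y-y_*(s)|^2$ for small $\epsilon$, and the lemma follows. □

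## REFERENCES

[1] A.A. AGRACHEV and A.V. SARYCHEV, Navier–Stokes equations: controllability by means of low modes forcing, *J. Math. Fluid Mech.*, Vol. **7**, 2005, pp. 108-152.

[2] J.B. VAN DEN BERG and R.C. VANDERVORST, Second order Lagrangian twist systems: simple closed characteristics, *Trans. Amer. Math. Soc.*, Vol. **354**, 2002, pp. 1393-1420.

[3] P. BERNARD and G. CONTRERAS, A generic property of families of Lagrangian systems, *Ann. of Math.*, Vol. **167**, 2008, pp. 1099-1108.

[4] B.D. COLEMAN, M. MARCUS and V.J. MIZEL, On the thermodynamics of periodic phases, *Arch. Rational Mech. Anal.*, Vol. **117**, 1992, pp. 321-347.

[5] J. DU, X. SU and P. THIEULLEN, $C^2$-generic periodicity and hyperbolicity of Aubry sets, Preprint, 2026, arXiv:2612.20702.

[6] R. HERMANN and A.J. KRENER, Nonlinear controllability and observability, *IEEE Trans. Automat. Control*, Vol. **22**, 1977, pp. 728-740.

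[7] P. HOHENBERG and W. KOHN, Inhomogeneous electron gas, *Phys. Rev.*, Vol. **136**, 1964, pp. B864-B871.

[8] A. LEIZAROWITZ and V.J. MIZEL, One dimensional infinite horizon variational problems arising in continuum mechanics, *Arch. Rational Mech. Anal.*, Vol. **106**, 1989, pp. 161-194.

[9] R. LIFSHITZ and D.M. PETRICH, Theoretical model for Faraday waves with multiple-frequency forcing, *Phys. Rev. Lett.*, Vol. **79**, 1997, pp. 1261-1264.

[10] R. MAÑÉ, Generic properties and problems of minimizing measures of Lagrangian systems, *Nonlinearity*, Vol. **9**, 1996, pp. 273-310.

[11] M. MARCUS and A.J. ZASLAVSKI, The structure of extremals of a class of second order variational problems, *Ann. Inst. H. Poincaré Anal. Non Linéaire*, Vol. **16**, 1999, pp. 593-629.

[12] J.N. MATHER, Action minimizing invariant measures for positive definite Lagrangian systems, *Math. Z.*, Vol. **207**, 1991, pp. 169-207.

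[13] A.J. ZASLAVSKI, The existence of periodic minimal energy configurations for one-dimensional infinite horizon variational problems arising in continuum mechanics, *J. Math. Anal. Appl.*, Vol. **194**, 1995, pp. 459-476.
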